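# Nearly Optimal Private Synthesis of Near-Continuous Gaussian Copula Data in Polynomial Time, for Range Queries of Every Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copula synthesizers privately estimate margins and a correlation matrix, and then sample from the fitted model. We determine, up to logarithmic factors, how many records are needed for the output to answer range-count queries. The $n$ records are drawn independently from a Gaussian copula on $\{1,\dots,A\}^d$. The correlation matrix is unknown and may be singular. The margins are unknown and nearly continuous, including in their tails. We give one $(\epsilon,\delta)$-differentially private release, computable in time polynomial in $n$, $d$ and $A$. Simultaneously for every $k$, it answers all range queries on $k$ attributes to within $\alpha$ once

$$n=\tilde O\Big(\frac{k}{\alpha^2}+\frac{\sqrt{d\cdot\min\{d,\;k+\alpha^{-2}\}}}{\alpha\epsilon}\Big).$$

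For $k\ge2$, $\delta\le\epsilon/d$ and polynomially large domains, we prove a matching lower bound for all private algorithms. The main new step uses the fitted copula to recover the margins from deliberately biased counts of low sensitivity.

## 1. INTRODUCTION

Li, Xiong and Jiang [1] proposed DPCopula as a way around the exponential size of multi-dimensional histograms. Their method releases one-dimensional margins and pairwise rank correlations, and joins them with a Gaussian copula. They proved convergence as $n\to\infty$ and measured accuracy on range-count queries over all attributes. This leaves the question that motivates the method: how many records are needed as the dimension grows? Their correlation estimates carry noise of scale $d^2/(n\epsilon)$, so the method needs $n$ of order at least $d^2$ to learn the dependence.

Better correlation estimates do not settle the question, because the margins are a second obstacle. A query on $k$ attributes is sensitive to $k$ tail probabilities of order $1/k$, each at accuracy $\alpha/k$. Releasing every margin to that additive accuracy takes about $k\sqrt d/(\alpha\epsilon)$ records.

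Most records lie in few tails, which suggests reducing the weight of records that lie in many. When attributes are dependent, however, those records can carry most of each tail probability, and the weighted counts are badly biased. We remove the bias by matching the counts to their expectations under the fitted copula. The effect of the weights depends on the unknown margins, so this is a fixed-point problem. We choose weights for which the counts add up to a strictly increasing function of the tail load of a record. That property keeps errors from compounding.

**Our contributions.** Let

$$R_k=\sqrt{\frac kn}+\frac{\sqrt{kd}}{n\epsilon}+\min\Big\{\frac d{n\epsilon},\Big(\frac{\sqrt d}{n\epsilon}\Big)^{1/2}\Big\}.$$

1) For independent records from a Gaussian copula whose margins have resolution $h$ (Definition 3.2), a polynomial-time synthesizer has error $\tilde O(h+R_k)$ on all queries of order $k$, for all $k$ at once (Theorem 4.2). At constant $\alpha$ and $\epsilon$, about $\sqrt{kd}$ records suffice. For queries on all attributes the requirement is $\tilde O(d/\alpha^2+d/(\alpha\epsilon))$, which is already necessary for independent attributes.

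2) For $k\ge2$, $\delta\le\epsilon/d$ and large enough domains, every private algorithm has error $\Omega(\min\{1,R_k\})$ in this model (Theorem 5.1). When $h\le n^{-1/2}$, the synthesizer is therefore minimax optimal up to logarithms in $n$, $d$, $k$ and $\epsilon$ jointly.

3) In the same model, the synthesizer with Laplace noise is $\epsilon$-differentially private and has error $\tilde O(h+\sqrt{k/n}+(d/(n\epsilon))^{1/3})$. We do not claim that this exponent is optimal.

The accuracy results assume that the model is exact, and they do not cover binary attributes. Privacy holds for every dataset.

## 2. RELATED WORK

**Private copulas.** Work following [1] treats categorical attributes [2], inference for copula correlations [3] and empirical margins [4]. We know of no published finite-sample guarantee for such methods on range queries of growing order.

**Query release and distribution learning.** Without a model, private multiplicative weights [5] needs $\tilde O(k\sqrt d/(\alpha^2\epsilon))$ records and time exponential in $d$. Fingerprinting bounds show that this sample size is essentially necessary for worst-case data [6]. If one-way functions exist, efficient worst-case synthesis is impossible even for two-way marginals [7]. Those marginals can be answered efficiently, without synthetic records, from about $\sqrt d$ records [8]. Kamath et al. [9] learn Boolean product distributions from $\tilde O(d/\alpha^2+d/(\alpha\epsilon))$ records and Gaussians from about $d^2$ records, both in total variation. Our rounds resemble their recursive preconditioning, but they have to handle dependence and nonparametric margins together.

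**Gaussian comparison.** Lopes and Masini [10, Theorem 2.2] bound the change in a rectangle probability by the relative error in the variances of pairwise sums and differences, up to logarithms. Our Theorem 3.1 is a local form of that result, in which the error is relative to the probability of a slightly larger rectangle. Its proof uses Nazarov's disjoint tubes [11], which are applied to intersections of faces in [12], and the logistic smoothing used in [13].

**Other borrowed ideas.** Lemma 4.1 is a variant of [8]. We prove it by the iterative construction of [5, 14] with Christiano's log-determinant potential [15]. Matching a biased statistic to its simulated mean is indirect inference [16]. The monotonicity that we use is akin to the inversion of demand for substitutes [17]. The lower bound uses the score attack [18].

## 3. PRELIMINARIES

Assume $n,d,A\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

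Table 1: Notation

| Notation | Meaning |
|---|---|
| $L$ | $3\sqrt{\log(nd)}$ |
| $\zeta$ | $(nd)^{-4}$ |
| $\ell$ | $\log(ndA/\delta)$, taking $\delta=1/2$ here for pure privacy |
| $\lesssim$, $\tilde O$ | bound up to an absolute constant, or up to a fixed power of $\ell$ |
| $[z]_t$ | $z$ clipped to $[0,t]$ |

"With high probability" means with failure probability at most $\exp(-C\ell)$, for any chosen constant $C$. We work with real arithmetic and solve convex programs to inverse-polynomial precision.

### 3.1 Differential Privacy

**Definition 3.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in O]\le \exp(\epsilon)\Pr[\mathcal A(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ by replacing one record.

We use the Laplace, Gaussian and exponential mechanisms and the standard composition theorems [19].

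### 3.2 The Gaussian copula

**Definition 3.2.** A *Gaussian copula distribution* $P$ on $\{1,\dots,A\}^d$ is given by a correlation matrix $\Sigma$ and thresholds $-\infty=\tau_j(0)\le\dots\le\tau_j(A)=\infty$. To sample it, draw $Z\sim N(0,\Sigma)$ and set $X_j=x$ when $\tau_j(x-1)<Z_j\le\tau_j(x)$. It has *resolution* $h\le1$ if every closed interval of length $h$ in $[-L,L]$ contains a threshold of each attribute.

A normal margin needs only $O(L/h)$ bins to have resolution $h$. A margin of any shape has resolution $h$ if its atoms are smaller than $h\phi(L)$. So continuous margins on $[0,1]$ with densities at most $K$ have resolution $1/n$ after rounding to $\mathrm{poly}(n,d,K)$ values.

A *range query of order $k$* is a product of intervals that restricts at most $k$ attributes. Let $\mathrm{err}_k(\tilde P,P)$ be the maximum of $|\tilde P(B)-P(B)|$ over such queries $B$.

Moving all $\tau_j(x)$ with $0<x<A$ into $[-L,L]$ preserves the resolution. It changes the law of the whole dataset by at most $(nd)^{-3}$ in total variation, so we assume it has been done. Every atom is then at most $h+\zeta$.

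To treat both tails alike, we add mirrored attributes $X_{d+j}=A+1-X_j$, with $Z_{d+j}=-Z_j$ and $\tau_{d+j}(x)=-\tau_j(A-x)$. A *cut* is a pair $e=(i,x)$ with $i\le2d$ and $0<x<A$. Its threshold is $\tau_e=\tau_i(x)$, so $X_i>x$ exactly when $Z_i>\tau_e$, up to null sets. Every range query is an orthant event in these $2d$ coordinates.

### 3.3 Two Gaussian estimates

In this subsection, Gaussian vectors are centered, have unit variances and have at most $2d$ coordinates. Inequalities between vectors are coordinatewise.

**Lemma 3.1.** *Let $Y$ have correlation matrix $\rho$, let $\Psi(t)=\Pr(Y\le t)$, and let $0<w\le1/L$.*

*(a) If $s$ and $s'$ differ only on a set $G$ of coordinates, and by at most $b$, then*
$$|\Psi(s)-\Psi(s')|\lesssim \frac bw\Pr\big(Y\le s\vee s'+w,\ \ Y_i\ge s_i\wedge s_i'\text{ for some }i\in G\big)+b\zeta .$$

*(b) If $\rho$ is nonsingular, then $\sum_{i<j}(1-|\rho_{ij}|)\,\partial_i\partial_j\Psi(t)\lesssim w^{-2}\Psi(t+w)+\zeta$.*

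*(c) $\Pr(Y\not\le t-3/L)\lesssim\Pr(Y\not\le t)+\zeta$.*

**Proof.** By continuity we may assume that $\rho$ is nonsingular. Write $Y_i=\langle v_i,g\rangle$ with $g$ standard normal and $v_i$ unit vectors. Then $\{Y\le t\}$ is a polyhedron in $g$. Let $f_i$ and $f_{ij}$ be the integrals of the Gaussian density over its facet $i$ and over the intersection of facets $i$ and $j$. With $\theta_{ij}=\arccos\rho_{ij}$, we have $\partial_i\Psi=f_i$ and $\partial_i\partial_j\Psi=f_{ij}/\sin\theta_{ij}$.

The *tube* of a face consists of the points $x+y$, where $x$ is in the relative interior of the face and $y$ is in its outer normal cone, with $0<\|y\|\le w$. The nearest point of the polyhedron to $x+y$ is $x$, so the tubes are disjoint. They all lie in $\{Y\le t+w\}$.

If the affine hull of a face is farther than $2L$ from the origin, its integral is at most $\exp(-2L^2)$. Such faces contribute $O(\zeta)$ in total. For any other face, $|\langle x,y\rangle|\le2Lw\le2$, so the density at $x+y$ is at least a constant times the density at $x$. The tubes therefore have probability $\gtrsim wf_i$ and $\gtrsim w^2\theta_{ij}f_{ij}$, respectively.

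The tube of facet $i$ lies in $\{Y_i>t_i\}$. Summing over $G$ and integrating from $s$ to $s'$ gives (a). Part (b) follows from $(1-|\rho_{ij}|)/\sin\theta_{ij}\le\min\{1,\theta_{ij}\}$.

For (c), put $p(u)=\Pr(Y\not\le t-u)$. Part (a) gives $p(u+b)-p(u)\le CbL\,p(u+b)+Cb\zeta$. Take $b=1/(2CL)$ and iterate a constant number of times. □

**Theorem 3.1 (local comparison).** *Suppose that the correlation matrices of $Y$ and $Y'$ satisfy*
$$|\rho_{ij}-\rho'_{ij}|\le\kappa(1-|\rho_{ij}|)+\kappa^2\quad\text{for all }i,j. \tag{1}$$
*If $0<w\le1/L$ and $\kappa L^4/w^2$ is at most a small absolute constant, then*
$$|\Pr(Y\le t)-\Pr(Y'\le t)|\lesssim\kappa w^{-2}\Pr(Y'\le t+3w)+\zeta .$$

**Proof.** We first show that if the correlations of $W$ and $W'$ differ entrywise by $O(\kappa)$, then
$$\Pr(W\le t)\lesssim\Pr(W'\le t+w)+\zeta. \tag{2}$$
Put $\lambda=2L^2/w$ and $g(y)=\big(1+\frac1{2d}\sum_i\exp(\lambda(y_i-t_i))\big)^{-1}$. Then $g\ge1/2$ on $\{y\le t\}$, and $g\lesssim\zeta$ outside $\{y\le t+w\}$. Also $\sum_{i\ne j}|\partial_i\partial_jg|\le2\lambda^2g$. Along the linear path between the two correlation matrices, the derivative of $\log\mathbb E g$ is therefore $O(\kappa\lambda^2)=O(1)$. This proves (2).

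Condition (1) also holds with $\rho$ and $\rho'$ exchanged and $2\kappa$ in place of $\kappa$. By (2), it thus suffices to show that
$$\Pr(Y\le t)-\Pr(Y'\le t)\lesssim\kappa w^{-2}\sup_W\Pr(W\le t+2w)+\zeta,$$
where $W$ ranges over vectors with correlations within $O(\kappa)$ of $\rho'$. We may assume $t\ge-2L$, since otherwise $\Pr(Y\le t)\le\zeta$.

Let $\xi_0,\xi_1,\dots$ be independent standard normals, and put
$$Y^0_i=\sqrt{1-\kappa^2}\,Y_i+\kappa\xi_i,\qquad Y^1_i=\sqrt{1-\kappa^2}\,Y'_i+\kappa\xi_0,\qquad t^*=\sqrt{1-\kappa^2}\,t+2\kappa L .$$
Then $t^*\le t+w$. Outside an event of probability $O(\zeta)$, $Y\le t$ implies $Y^0\le t^*$, and $Y^1\le t^*$ implies $Y'\le t+5\kappa L$. By Lemma 3.1(a), this last shift costs $O(\kappa L/w)\Pr(Y'\le t+2w)+O(\zeta)$.

It remains to compare $Y^0$ and $Y^1$. Let $\rho^u=(1-u)\rho^0+u\rho^1$ interpolate their correlation matrices. It is nonsingular for $u<1$. By (1), $\rho^0_{ij}-\rho^1_{ij}\le\kappa(1-|\rho_{ij}|)$. Whenever the left side is positive, we also have $1-|\rho^u_{ij}|\ge(1-\kappa)(1-|\rho_{ij}|)$. Hence $\rho^0_{ij}-\rho^1_{ij}\le2\kappa(1-|\rho_{ij}^u|)$ for all pairs.

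Plackett's identity [20] states that $\partial\Psi/\partial\rho_{ij}=\partial_i\partial_j\Psi$, which is nonnegative. With Lemma 3.1(b) it gives
$$-\frac{d}{du}\Pr(Y^u\le t^*)\lesssim\kappa w^{-2}\Pr(Y^u\le t+2w)+\zeta .$$
Integrating over $u$ completes the proof. □

## 4. THE SYNTHESIZER

The algorithm is given $h$. It splits the records into $O(\ell^3)$ batches of equal size $m$ and uses each batch for one private release. It estimates the correlations first and then uses them to estimate the margins. The error bound is trivial when it exceeds one, so we may assume that the error parameters below are smaller than any required inverse power of $\ell$.

### 4.1 Computing the correlation matrix

Theorem 3.1 asks for the relative accuracy (1), which is stronger than entrywise accuracy. We obtain it by measuring Spearman's correlation at several scales.

**Lemma 4.1.** *Suppose that each of $m$ records determines a correlation matrix of order $2d$, and let $K$ be their average. In polynomial time, $K$ can be released under $(\epsilon,\delta)$-DP with entrywise error $\tilde O(\min\{d/(m\epsilon),(\sqrt d/(m\epsilon))^{1/2}\})$, with high probability. Under $\epsilon$-DP the error is $\tilde O((d/(m\epsilon))^{1/3})$.*

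**Proof.** The Gaussian mechanism gives the first bound. For the others, fix a tolerance $\xi$ and repeat the following steps.

- Let $K_t$ maximize $\log\det(I+K')$ over the correlation matrices $K'$ that satisfy all constraints recorded so far.
- Use the exponential mechanism to select an entry $(i,j)$ that maximizes $|(K_t-K)_{ij}|$ to within $\xi$.
- Use the Laplace mechanism to obtain a value $y$ within $\xi$ of $K_{ij}$.
- If $|(K_t)_{ij}-y|\le3\xi$, output $K_t$, whose error is at most $5\xi$. Otherwise record the constraint $|K'_{ij}-y|\le2\xi$.

The matrix $K$ stays feasible, with slack. For $B=I+K'$ and symmetric $\Delta$,
$$\|B^{-1/2}\Delta B^{-1/2}\|_F^2\ge\Delta_{ij}^2/(B_{ii}B_{jj})=\Delta_{ij}^2/4 .$$
So the objective is $1/4$-strongly concave in the entrywise maximum norm. Each new constraint moves the maximizer by at least $\xi$ and therefore lowers the maximum by at least $\xi^2/8$. The objective lies in $[0,2d\log2]$, so $J=O(d/\xi^2)$ iterations suffice.

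Advanced composition permits $\xi=\tilde O(\sqrt J/(m\epsilon))$, and basic composition permits $\xi=\tilde O(J/(m\epsilon))$. Solving for $\xi$ gives the two bounds. □

Let $q(x)=\mathrm{dist}(x,2\mathbb Z)^2$. Its Fourier series is $\frac13+\sum_{r\ge1}\frac{4(-1)^r}{\pi^2r^2}\cos(\pi rx)$. The functions $q_\pm(x)=q(x+1)\pm q(x)$ therefore have nonnegative Fourier coefficients and equal one at zero. Since $q=(q_+-q_-)/2$, every matrix $(q(y_i-y_{i'}))_{i,i'}$ is half the difference of two correlation matrices.

Recall also that if $Z_i$ and $Z_{i'}$ have correlation $\rho$, then
$$\mathbb E(\Phi(Z_i)-\Phi(Z_{i'}))^2=D(\rho):=\tfrac16-\tfrac1\pi\arcsin(\rho/2).$$
Here $D(1)=0$, and $-D'$ lies between two positive constants.

**Algorithm 1 (correlations).**

1. Release each distribution function as $\hat F_j$, with values in $[0,1]$, by adding noise to the counts of dyadic intervals. Put $u_j=\hat F_j(X_j)$ and $u_{d+j}=1-u_j$. Let $\chi=\tilde O(h+n^{-1/2}+\sqrt d/(n\epsilon))$, with $\chi\ge n^{-1/2}$, be the resulting high-probability bound on $|u_i-\Phi(Z_i)|$.
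2. For each power of two $s\in[\chi,1]$, estimate $Q^s_{ii'}=\mathbb E\,q((u_i-u_{i'})/s)$ by two uses of Lemma 4.1. Let $\xi$ bound the entrywise error, including sampling error.
3. Put $\hat D_{ii'}=\max_s s^2(\hat Q^s_{ii'}-\xi)$ and $\kappa_0=C(L^2\xi+\chi)$.
4. Find a correlation matrix $\hat\Sigma$ whose mirrored entries $\hat\rho_{ii'}$ satisfy $|\hat D_{ii'}-D(\hat\rho_{ii'})|\le2\kappa_0D(\hat\rho_{ii'})+2\kappa_0^2$. If there is none, return the identity.

The constraints in step 4 are intervals for the entries, so that step is a semidefinite program.

**Lemma 4.2.** *With high probability, $\Sigma$ and $\hat\Sigma$ satisfy (1) for a known $\kappa\ge h$ with $\kappa=\tilde O(h+R_1)$.*

**Proof.** Fix a pair with correlation $\rho$. We have
$$\mathbb E[\Phi(Z_i)-\Phi(Z_{i'})\mid Z_i]=\Phi(Z_i)-\Phi\big(\rho Z_i/\sqrt{2-\rho^2}\big)=O\big((1-\rho)|Z_i|\big).$$
The error $u_i-\Phi(Z_i)$ is a function of $Z_i$ alone, and likewise for $i'$. Expanding the square therefore gives
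$$\mathbb E(u_i-u_{i'})^2=D(\rho)+O\big(\chi(1-\rho)+\chi^2\big).$$

For every $s$ we have $s^2Q^s_{ii'}\le\mathbb E(u_i-u_{i'})^2$. Now take the smallest power of two $s\ge2L\sqrt{1-\rho}+2\chi$, capped at one. Then $|u_i-u_{i'}|\le s$ except with probability $\zeta$, so the inequality is tight to within $\zeta$. For this scale, $s^2\xi\lesssim\xi(L^2(1-\rho)+\chi^2)$. Hence $|\hat D_{ii'}-D(\rho)|\le\kappa_0D(\rho)+\kappa_0^2$.

Thus $\Sigma$ is feasible in step 4, with slack, and every solution satisfies $|\hat\rho-\rho|\lesssim\kappa_0(1-\rho)+\kappa_0^2$. The mirrored pair gives the same bound with $1+\rho$ in place of $1-\rho$. □

### 4.2 Computing the margins

From here to the end of Section 4, $\mathbb E$ and $\Pr$ refer to the fitted vector $Z\sim N(0,\hat\Sigma)$ unless we say otherwise. Put
$$T=\lceil\log_4(3d)\rceil,\qquad\Lambda=2L(T+2),\qquad\gamma=\frac1{2\log(3d)} .$$
For each power of two $k\le d$, put
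$$\eta=\ell^{C}\Big(\kappa+\sqrt{k/n}+\frac{\sqrt{kd}}{n\epsilon}\Big).$$
We run Algorithm 2 separately for each such $k$ and each power of two $\beta\in[C_0\eta,\,1/(C_0\Lambda^2)]$. Here $C$ and $C_0$ are large absolute constants. Implied constants in $\lesssim$ do not depend on $C_0$ until the end of the proof of Lemma 4.8.

A *band* assigns an interval $[\tau_e^-,\tau_e^+]$ to every cut. It is *valid* if it contains every $\tau_e$. It is *$b$-tight up to $t$* for attribute $j$ if $[\tau_e^+]_t-[\tau_e^-]_t\le b$ for all cuts of $j$ and of $d+j$. Let $t_j(b)$ be the largest such $t\le L$.

Each round starts with a band and *frontiers* $t_j=t_{d+j}$, up to which the band is $\beta$-tight. Given a parameter $\lambda$, define
$$r_i(z)=\exp\big(\lambda([z]_{t_i}-t_i)\big),\qquad a_i(y)=r_i\big(\tau^-_{(i,y-1)}\big),$$
$$N(X)=\frac kd\sum_{i=1}^{2d}a_i(X_i),\qquad\omega(X)=(1+N(X))^{\gamma-1}.$$
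Both ends of the band are $-\infty$ at $x=0$ and $+\infty$ at $x=A$. The *load* $N$ is a scaled soft count of the attributes that lie beyond their frontiers.

The algorithm can simulate this weight under any candidate threshold vector $\sigma$. For $e=(i,x)$ put $c_e=\frac kd(a_i(x+1)-a_i(x))$ and $\mu_e=\eta/(k\,a_i(x+1))$. Define
$$N_\sigma(z)=\frac kd\sum_ia_i(1)+\sum_ec_e\mathbf 1\{z_i>\sigma_e\},\qquad\omega_\sigma=(1+N_\sigma)^{\gamma-1},$$
$$M_e(s;\sigma)=\mathbb E\big[\mathbf 1\{Z_i>s\}\,\omega_\sigma(Z)\big].$$
At the true thresholds, $N_\tau$ is the load of the corresponding record. The function $M_e$ is nonincreasing and 1-Lipschitz in $s$, and it is nondecreasing in $\sigma$. We write $\tilde M_e$ for a Monte Carlo estimate with error at most $\zeta$, and note that $\zeta\le\mu_e$.

**Algorithm 2 (margins, for given $k$ and $\beta$).** Start with all intervals equal to $[-L,L]$ and all $t_j=0$. For rounds $r=1,\dots,T+1$, with $\lambda=2Lr$:

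1. Make the band nondecreasing in $x$, by running maxima of the lower ends and reverse running minima of the upper ends. Fix $a_i$, $c_e$ and $\mu_e$ for this round.
2. On a fresh batch, release the averages of $\mathbf 1\{X_i\in I\}\,a_i(\min I)\,\omega(X)$ for all $i$ and all dyadic intervals $I$, with Gaussian noise. For $e=(i,x)$, split $\{x+1,\dots,A\}$ into $O(\ell)$ dyadic intervals. Let $\hat S_e$ be the sum of their released values, each divided by $a_i(\min I)$.
3. Apply the following two rules until neither applies, halting the run if an interval would become empty.
   - If $(1-\eta)\tilde M_e(\tau_e^-+\zeta;\tau^-)>\hat S_e+3\mu_e$, increase $\tau_e^-$ by $\zeta$.
   - If $(1+\eta)\tilde M_e(\tau_e^+-\zeta;\tau^+)<\hat S_e-3\mu_e$, decrease $\tau_e^+$ by $\zeta$.
4. If $r\le T$, replace each $t_j$ by $t_j(\beta)$.

Return the final band.

**Sensitivity.** In step 2, a record lies in $O(\ell)$ dyadic intervals per attribute, and $a_i(\min I)\le a_i(X_i)\le1$ for each of them. Since $N\omega^2\le1$ and $N\omega\le(1+2d)^\gamma\le2$, its vector of contributions satisfies
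$$\|\cdot\|_2^2\lesssim\ell d/k,\qquad\|\cdot\|_1\lesssim\ell d/k. \tag{3}$$
The noise is calibrated to (3), which holds for arbitrary data.

**Analysis of one round.** Assume that the band is valid at the start of the round. We compare every weight with the continuous reference weight
$$N_0(z)=\frac kd\sum_ir_i(z_i),\qquad\omega_0=(1+N_0)^{\gamma-1}.$$
Let $\nu_j(z)=\phi(z)\,\mathbb E[\omega_0\mid Z_j=z]$. This function is even, so it also serves for $d+j$. We will use the identity
$$(1+N)^{\gamma-1}=\frac1{\Gamma(1-\gamma)}\int_0^\infty \exp(-u)\exp(-uN)\,u^{-\gamma}\,du. \tag{4}$$

**Lemma 4.3.**

*(a) For every $\sigma$ in the band and every $z\in\mathbb R^{2d}$, $\exp(-3\lambda\beta)N_0(z)\le N_\sigma(z)\le N_0(z)$.*

*(b) On $[0,\infty)$, $\nu_j$ is nonincreasing and $\int_z^\infty\nu_j\le2\nu_j(z)$.*

*(c) For $|z|,|z'|\le L+1$, $\nu_j(z)\le\exp((\lambda+L+1)|z-z'|)\,\nu_j(z')$.*

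**Proof.** (a) It suffices to check the two ends of the band as they stand after step 1. For a monotone $\sigma$, coordinate $i$ contributes $\frac kda_i(y)$, where $\sigma_{(i,y-1)}<z_i\le\sigma_{(i,y)}$. For $\sigma=\tau^-$ this gives $a_i(y)\le r_i(z_i)$. For $\sigma=\tau^+$, use tightness, resolution and tightness again:
$$[\tau^-_{(i,y-1)}]_{t_i}\ge[\tau_{(i,y-1)}]_{t_i}-\beta\ge[\tau_{(i,y)}]_{t_i}-\beta-h\ge[\tau^+_{(i,y)}]_{t_i}-2\beta-h\ge[z_i]_{t_i}-3\beta .$$

(b) The function $r_j(z)+r_{d+j}(-z)$ is even and nondecreasing in $|z|$. By (4), $\omega_0$ is a mixture of indicators of origin-symmetric rectangles. Given $Z_j=z$, the vector $Z$ is a fixed centered Gaussian shifted by $z$ times a fixed vector. Anderson's inequality [21] says that the Gaussian measure of a symmetric convex set is nonincreasing under such shifts as $|z|$ grows. So $\mathbb E[\omega_0\mid Z_j=z]$ is nonincreasing in $|z|$. Now use $1-\Phi(z)\le2\phi(z)$ for $z\ge0$.

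(c) Changing $z$ by $u$ in the same representation moves each coordinate by at most $|u|$. This changes $\omega_0$ by a factor of at most $\exp(\lambda|u|)$, and $\phi$ by a factor of at most $\exp((L+1)|u|)$. □

We have $\lambda+L+1\le\Lambda$ and $\lambda\beta\le1/\Lambda$. So all weights $\omega_\sigma$ in the band lie between $\omega_0$ and $2\omega_0$. Write $M_e=M_e(\tau_e;\tau)$.

**Lemma 4.4.** *With high probability, $|\hat S_e-M_e|\le\eta M_e+\mu_e$ for every cut.*

**Proof.** Let $S_e$ be the mean of $\mathbf 1\{X_i>x\}\omega(X)$ under $P$. It is the same expectation as $M_e$, with $\Sigma$ in place of $\hat\Sigma$.

Impose each constraint $z_{i'}\le\tau_{e'}$, for cuts $e'=(i',x')$, independently with probability $1-\exp(-uc_{e'})$. By (4), this represents $\omega_\tau$ as a mixture of orthant indicators, of total mass at most one. The event $Z_i>\tau_e$ is one more orthant constraint, on the mirror coordinate. Applying Theorem 3.1 with $w=1/\Lambda$ to each orthant gives
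$$|S_e-M_e|\lesssim\kappa\Lambda^2\,\mathbb E\big[\mathbf 1\{Z_i>\tau_e-3w\}\,\omega_{\tau+3w}(Z)\big]+\zeta .$$
Lemma 4.3(a), applied at the point $Z-3w$, gives $\omega_{\tau+3w}\lesssim\omega_0$. By Lemma 4.3(c), the integral of $\nu_i$ over $[\tau_e-3w,\tau_e]$ is at most a constant times its integral over $[\tau_e,\tau_e+w]$. Thus $|S_e-M_e|\lesssim\kappa\Lambda^2M_e+\zeta$.

The summands lie in $[0,1]$, so Bernstein's inequality bounds the sampling error by
$$O\big(\sqrt{S_e\ell/m}+\ell/m\big)\lesssim\sqrt{k/m}\,S_e+\ell/\sqrt{km}.$$
By (3), the privacy noise in $\hat S_e$ is at most $\tilde O(\sqrt{d/k}/(m\epsilon))/a_i(x+1)$. The choice of $\eta$ covers all three errors. □

**Lemma 4.5.** *On the event of Lemma 4.4, and with accurate Monte Carlo estimates, step 3 keeps the band valid. When it ends, every cut satisfies*
$$M_e(\tau_e^-;\tau^-)-M_e(\tau_e^+;\tau^+)\lesssim\eta M_e+\mu_e. \tag{5}$$

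**Proof.** Suppose that the band is valid and $\tau_e\le\tau_e^-+\zeta$. Monotonicity gives $M_e\ge M_e(\tau_e^-+\zeta;\tau^-)$, so by Lemma 4.4 the first rule does not apply. Similarly, if $\tau_e\ge\tau_e^+-\zeta$, then $M_e\le M_e(\tau_e^+-\zeta;\tau^+)$ and the second rule does not apply. So every move preserves validity.

At the end neither rule applies. By Lemma 4.4 and the Lipschitz property,
$$M_e(\tau_e^-;\tau^-)\le M_e+O(\eta M_e+\mu_e),\qquad M_e(\tau_e^+;\tau^+)\ge M_e-O(\eta M_e+\mu_e).$$
Subtracting gives (5). □

From now on $\tau^\pm$ denotes the band after step 3. Write $N^\pm=N_{\tau^\pm}$ and $\omega^\pm=\omega_{\tau^\pm}$, so that $N^-\ge N^+$ and $\omega^-\le\omega^+$. The next lemma is the reason for the exponent $\gamma-1$. It bounds the uncertainty in the weights in terms of $\eta$ alone, although the round began with the much larger uncertainty $\beta$.

**Lemma 4.6.** $\mathbb E[N_0(\omega^+-\omega^-)]\lesssim\eta\Lambda L/\gamma$.

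**Proof.** Write $1+N_\sigma=W+V_\sigma$, where $W\ge1$ is constant and $V_\sigma=\sum_ec_e\mathbf 1\{Z_i>\sigma_e\}$. With $f(v)=v(W+v)^{\gamma-1}$, we have
$$\sum_ec_eM_e(\sigma_e;\sigma)=\mathbb Ef(V_\sigma).$$
On the relevant range, $f\le2$ and $f'(v)\ge\gamma(W+v)^{\gamma-1}$. Also, since $\exp(-\lambda L)\le a_i\le1$,
$$\sum_ec_e\mu_e=\frac\eta d\sum_{i}\sum_x\frac{a_i(x+1)-a_i(x)}{a_i(x+1)}\le\frac\eta d\sum_i\log\frac{a_i(A)}{a_i(1)}\le2\eta\lambda L .$$
Multiplying (5) by $c_e$ and summing therefore yields
$$\gamma\,\mathbb E[(N^--N^+)\omega^-]\le\mathbb E[f(V_{\tau^-})-f(V_{\tau^+})]\lesssim\eta\Lambda L .$$
Finally, $\omega^+-\omega^-\le(N^--N^+)\,\omega^+/(1+N^+)$. By Lemma 4.3(a), $N_0\lesssim N^+$ and $\omega^+\lesssim\omega^-$. Hence $N_0(\omega^+-\omega^-)\lesssim(N^--N^+)\omega^-$. □

**Lemma 4.7.** *Let $\beta\le b\le1/\Lambda$, and let $t=t_j(b)$ for the band after step 3. Then $t\ge t_j$ and*
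$$b\,\nu_j(t)\lesssim\mathbb E\big[\mathbf 1\{|Z_j|>t\}(\omega^+-\omega^-)\big]+\eta\,\nu_j(t)+\eta/k. \tag{6}$$

**Proof.** The band has only shrunk, so $t\ge t_j$. If $t=L$, then $\nu_j(t)\le\zeta\le\eta/k$ and we are done. Otherwise some cut $e=(i,x)$ with $i\in\{j,d+j\}$ has $\tau_e^+>t$ and $[\tau_e^-]_t=t-b$. Rearranging (5) gives
$$\mathbb E[\mathbf 1\{\tau_e^-<Z_i\le\tau_e^+\}\omega^-]\le\mathbb E[\mathbf 1\{Z_i>\tau_e^+\}(\omega^+-\omega^-)]+O(\eta M_e+\mu_e).$$
The left side is at least $\int_{t-b}^t\nu_j\ge b\,\nu_j(t)$.

If $\tau_e^-\ge0$, then $M_e\lesssim\int_{t-b}^\infty\nu_j\lesssim\nu_j(t)$ by Lemma 4.3. If $\tau_e^-<0$, then $t=b$ and $M_e\lesssim\mathbb E\omega_0\le4\nu_j(0)\lesssim\nu_j(t)$.

At the start of the round the upper end of this cut exceeded $t_j$. By tightness, its lower end, clipped to $[0,t_j]$, was then at least $t_j-\beta$. So $a_i(x+1)\ge\exp(-\lambda\beta)\ge1/2$, and $\mu_e\le2\eta/k$. □

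**Analysis of all rounds.**

**Lemma 4.8.** *Put $b=C_0\Lambda\beta$, and let $t_j^b=t_j(b)$ for the final band. With high probability this band is valid, and every set $S$ of at most $2k$ attributes satisfies*
$$\Pr\big(|Z_j|>t_j^b\text{ for some }j\in S\big)=\tilde O(\eta/b).$$

**Proof.** Validity follows from Lemma 4.5 by induction.

Consider a round $r\le T$, and let $t_j'=t_j(\beta)$ be the new frontiers. Apply (6) with $\beta$ in place of $b$. Since $\eta\le\beta/C_0$, the term $\eta\nu_j$ is absorbed on the left. Multiply by $k/d$ and sum over $j$. Because $\frac kd\sum_j\mathbf 1\{|Z_j|>t_j\}\le N_0$, Lemma 4.6 gives
$$\frac kd\sum_j\nu_j(t_j')=\tilde O(\eta/\beta).$$

Let $r_i'$ and $N_0'$ be the reference functions of the next round, whose parameter is $\lambda'=\lambda+2L\ge\lambda+L+2$. For $i\in\{j,d+j\}$, split according to whether $Z_i\le0$, $0<Z_i\le t_j'$ or $Z_i>t_j'$. Lemma 4.3(b) and (c) give
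$$\mathbb E[\omega_0r_i'(Z_i)]\le2\exp(-\lambda't_j')\nu_j(0)+\int_0^{t_j'}\exp(\lambda'(z-t_j'))\nu_j(z)\,dz+2\nu_j(t_j')\le5\nu_j(t_j').$$
Thus $\mathbb E[\omega_0N_0']=\tilde O(\eta/\beta)$. As $\omega_0\ge1/(1+N_0)$, Markov's inequality yields
$$\Pr\big(N_0'>(1+N_0)/4\big)=\tilde O(\eta/\beta).$$
In the first round $N_0=2k$. So in round $T+1$ we have $N_0\le2k\,4^{-T}+1/3\le1$, except with probability $\tilde O(\eta/\beta)$.

In that last round we use the pointwise bound $\omega^+-\omega^-\lesssim\Lambda\beta\,\omega_0$ from Lemma 4.3(a). With Lemma 4.3(b), inequality (6) becomes
$$b\,\nu_j(t_j^b)\lesssim\Lambda\beta\,\nu_j(t_j^b)+\eta/k .$$
For $C_0$ large, this gives $\nu_j(t_j^b)\lesssim\eta/(kb)$ for every attribute $j$. Since $\omega_0\ge1/2$ when $N_0\le1$, the probability in the statement is at most
$$\Pr(N_0>1)+8\sum_{j\in S}\nu_j(t_j^b)=\tilde O(\eta/b).\qquad\square$$

### 4.3 Sampling synthetic data

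**Algorithm 3 (synthesis).**

1. Compute $\hat\Sigma$ by Algorithm 1, and perform all runs of Algorithm 2.
2. Each run gives two lower bounds for $\tau_j(x)$: one from the cut $(j,x)$ and one from its mirror $(d+j,A-x)$. Let $\hat\tau_j(x)$ be the largest of $-L$ and all lower bounds for $\tau_j(x')$ with $x'\le x$.
3. Output the Gaussian copula distribution $\tilde P$ with parameters $\hat\Sigma$ and $\hat\tau$, and any number of samples from it.

**Privacy properties.**

**Theorem 4.1.** *Algorithm 3 is $(\epsilon,\delta)$-DP on every dataset. Its Laplace version is $\epsilon$-DP.*

**Proof.** Each batch is read by one private mechanism, whose description depends only on earlier outputs. For Algorithm 2 the sensitivity is bounded by (3), whether or not the band is valid. Replacing a record affects one batch, and all other computation is post-processing. □

**Computation complexity.** There are $O(\ell^3)$ releases. Each round of Algorithm 2 makes $O(dAL/\zeta)$ moves, and each Monte Carlo estimate uses $\tilde O(\zeta^{-2})$ samples. With the convex programs of Section 4.1, the total time is polynomial in $n$, $d$, $A$ and $\log(1/\delta)$.

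### 4.4 Convergence properties

**Theorem 4.2.** *Let the records be independent draws from a Gaussian copula distribution $P$ of resolution $h$. With probability at least $1-1/n$, Algorithm 3 satisfies*
$$\mathrm{err}_k(\tilde P,P)=\tilde O(h+R_k)\qquad\text{simultaneously for all }1\le k\le d .$$
*Its $\epsilon$-DP version satisfies the same statement with the bound $\tilde O(h+\sqrt{k/n}+(d/(n\epsilon))^{1/3})$.*

**Proof.** Work on the events of Lemmas 4.2 and 4.8 for all runs. Consider a query on a set $S$ of attributes, and let $k$ be the power of two with $k\le|S|<2k$. The corresponding $\eta$ is $\tilde O(h+R_k)$. If no $\beta$ is available for this $k$, the claimed bound exceeds one. Otherwise the values $b=C_0\Lambda\beta$ form a doubling sequence from $b_{\min}=\tilde O(\eta)$ to $b_{\max}\in[1/(2\Lambda),1/\Lambda]$.

By Theorem 3.1 with $w=1/L$, replacing $\Sigma$ by $\hat\Sigma$ changes the answer by $O(\kappa L^2+\zeta)$. It remains to replace $\tau$ by $\hat\tau$ at each endpoint of the query.

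For an endpoint $(j,x)$, let $J=[\hat\tau_j(x),\tau_j(x)]$. In every run, $J$ lies in the interval of this cut and $-J$ lies in that of its mirror. Hence $J\cap[-t_j^b,t_j^b]$ has length at most $2b$. It follows that
$$|J|>2b\quad\Longrightarrow\quad J\subseteq\{z:|z|\ge t_j^b-2b\}.$$
Since $2b+1/L\le3/L$, Lemmas 3.1(c) and 4.8 give
$$p_b:=\Pr\big(|Z_j|\ge t_j^b-2b-1/L\text{ for some }j\in S\big)=\tilde O(\eta/b).$$

Now move the endpoints in groups, according to the length of $J$. For the first two kinds of group we use Lemma 3.1(a) with $w=1/L$.

- Endpoints with $|J|\le2b_{\min}$ together cost $O(Lb_{\min}+\zeta)=\tilde O(\eta)$.
- For each $b$, endpoints with $2b<|J|\le4b$ together cost $O(Lb\,p_b+\zeta)=\tilde O(\eta)$.
- Moving the remaining endpoints changes the event only if some $Z_j$ lies in one of their intervals $J$. This has probability at most $p_{b_{\max}}=\tilde O(\eta)$.

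There are $O(\ell)$ groups, which proves the first claim.

For pure privacy, use Laplace noise and the last bound of Lemma 4.1. The term $\sqrt d/(n\epsilon)$ in $\chi$ becomes $d/(n\epsilon)$. By the $\ell_1$ bound in (3), so does the term $\sqrt{kd}/(n\epsilon)$ in $\eta$. The rest of the proof is unchanged. □

There are at most $(dA^2)^k$ queries of order $k$. By Hoeffding's inequality, the same bounds therefore hold, with probability $1-O(1/n)$, between the input dataset and $n$ synthetic records. For $h$ below the target accuracy, solving $R_k\le\alpha$ for $n$ gives the sample size in the abstract.

## 5. OPTIMALITY

**Theorem 5.1.** *Let $2\le k\le d$ and $\delta\le\epsilon/d$, and let $A>2/(h\phi(L))$ be even. For every $(\epsilon,\delta)$-DP algorithm that answers the range queries of order $k$, there is a Gaussian copula distribution of resolution $h$ on which its expected maximum error is $\gtrsim\min\{1,R_k\}$.*

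We use the following form of the score attack [18].

**Lemma 5.1.** *Let $\theta$ range over a cube of side $w$ in $\mathbb R^p$. It indexes a smooth family of positive densities whose Fisher information has operator norm at most $I$. If $\delta\le\epsilon/\sqrt p$, then every $(\epsilon,\delta)$-DP estimator satisfies*
$$\sup_\theta\frac{\mathbb E\|\hat\theta-\theta\|_1}{p}\gtrsim\min\Big\{w,\ \frac1{\sqrt{nI}}+\frac{\sqrt p}{n\epsilon\sqrt I}\Big\}.$$

**Proof.** Give the coordinates of $\theta$ independent priors with density $\psi(u)=\frac2w\cos^2(\pi u/w)$, centered in the cube. Then $\int|\psi'|=4/w$. Let $r>0$ be at least twice the Bayes risk per coordinate. It suffices to bound $r$ from below, and we may assume $r\le w/16$.

Let $g_a$ be $\hat\theta_a-\theta_a$ clipped to $[-r,r]$, and let $s$ be the score of one record. Integration by parts in $\theta_a$ gives
$$\mathbb E\Big[g_a\Big(\sum_{l=1}^ns_a(X^{(l)})+\frac{\psi'}{\psi}\Big)\Big]=\Pr(|\hat\theta_a-\theta_a|<r).$$
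By Markov's inequality, the right side averages at least $1/2$ over $a$. So the statistics $U_l=\langle g,s(X^{(l)})\rangle$ satisfy
$$\sum_l\mathbb EU_l\ge p\,(1/2-4r/w)\ge p/4 .$$
By Cauchy–Schwarz the left side is at most $pr\sqrt{nI}$. Hence $r\ge1/(4\sqrt{nI})$.

Define $U_l'$ like $U_l$, but run the estimator with record $l$ replaced by an independent copy. Given $\theta$, it has mean zero and second moment at most $pr^2I$. Both statistics are bounded by $r\sqrt p\,\|s(X^{(l)})\|$, whose mean is at most $rp\sqrt I$. Applying differential privacy to their positive and negative parts gives
$$\mathbb EU_l\le(\exp(\epsilon)-1)\,\mathbb E|U_l'|+2\delta rp\sqrt I\le4\epsilon r\sqrt{pI}.$$
Hence $r\ge\sqrt p/(16n\epsilon\sqrt I)$. □

**Proof of Theorem 5.1.** Let $\alpha$ be the worst-case expected error. Both families below have atoms of size at most $2/A$, and so have resolution $h$.

*Margins.* Take $\Sigma$ to be the identity and $\theta\in[1/(4k),1/(2k)]^d$. Attribute $j$ is uniform on the upper half of the domain with probability $\theta_j$, and uniform on the lower half otherwise. Such records can be simulated from Bernoulli vectors, whose Fisher information is at most $8k$.

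For $|S|\le k$, the query that all attributes in $S$ lie in the lower half has answer $\prod_{j\in S}(1-\theta_j)$. Choose $\hat\theta$ in the cube to minimize the largest discrepancy from the released answers to these queries. If $\hat\theta_j-\theta_j$ has constant sign on $S$, the two products differ by at least $\frac12\sum_{j\in S}|\hat\theta_j-\theta_j|$. The attributes can be partitioned into at most $d/k+2$ such sets, so $\mathbb E\|\hat\theta-\theta\|_1/d\lesssim\alpha/k$. Lemma 5.1 now gives
$$\alpha\gtrsim\min\Big\{1,\ \sqrt{k/n}+\frac{\sqrt{kd}}{n\epsilon}\Big\}.$$

*Correlations.* Take uniform margins and an integer $1\le b\le d/2$. Let $Z_1,\dots,Z_b$ be independent. For $j>b$ put
$$Z_j=\sum_{l\le b}\theta_{jl}Z_l+\sqrt{1-\|\theta_j\|^2}\,\xi_j,\qquad|\theta_{jl}|\le\frac1{2\sqrt b},$$
with independent standard normals $\xi_j$. The Fisher information of $Z$ is block diagonal. Its blocks are $\mathrm{Id}/v_j+2\theta_j\theta_j^\top/v_j^2$, where $v_j=1-\|\theta_j\|^2\ge3/4$, so its norm is at most 3.

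The query $\{X_l\le A/2,\ X_j\le A/2\}$ has answer $1/4+\arcsin(\theta_{jl})/(2\pi)$. The released answers therefore estimate every $\theta_{jl}$ with expected error $O(\alpha)$. Lemma 5.1 with $p=b(d-b)$ gives
$$\alpha\gtrsim\min\Big\{\frac1{\sqrt b},\ \frac{\sqrt{bd}}{n\epsilon}\Big\}.$$
Taking $b=\min\{\lceil n\epsilon/\sqrt d\rceil,\lfloor d/2\rfloor\}$ yields $\alpha\gtrsim\min\{1,(\sqrt d/(n\epsilon))^{1/2},d/(n\epsilon)\}$. The two bounds together prove the theorem. □

## 6. CONCLUSIONS

For Gaussian copula data with nearly continuous margins, we have determined the error of $(\epsilon,\delta)$-private synthesis for range queries of every order $k\ge2$, up to logarithmic factors. One polynomial-time release attains it at all orders. Unlike DPCopula, the optimal algorithm does not estimate margins and dependence separately. It uses the dependence to reduce the privacy cost of the margins.

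The result is theoretical, and we have not optimized the logarithmic factors or the running time. Our analysis does not give the same rates for coarse margins, for misspecified models or for other copula families. It also leaves open the optimal exponent under pure differential privacy.
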